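# Nonanticipative Arcs of Bounded Variation in Convex Lagrange Problems with Unknown Future Dynamics

Claude

*Autonomous unpublished manuscript*

## Introduction.

An optimal arc in a convex problem of Lagrange depends at every instant on the whole future of the Lagrangian. We ask how much is lost when only the past is known. The Lagrangians considered are the sum of a nonnegative convex state cost, which may include state constraints, and a time-dependent norm of the deviation from a linear differential equation in $R^n$. Neither the cost, the norm nor the equation is known in advance.

We construct a single nonanticipative rule whose arcs cost at most $O(n^7\log^4 2n)\,\kappa$ times the minimum, whatever the length of the interval. Here $\kappa$ measures how far the dual state constraint is from being invariant under the backward adjoint flow. No rule has a factor below $\kappa$, and for certain systems with $\kappa=1$ no rule has a factor below $n^2/2500$. Both lower bounds hold even if the equation and the norm are announced beforehand. The main tool is a nonanticipative change of coordinates which makes a decreasing family of norms nearly Euclidean and gives every fixed vector a path of bounded length.

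## 1. Lagrange Problems Revealed in Time.

Let $\mathcal B$ be the space of arcs of bounded variation in $R^n$ over $[t_0,t_1]$. For a convex Lagrangian $L$, Rockafellar [1] studied the functional

$$J_L(x)=\int_{t_0}^{t_1}L(t,x,\dot x)\,dt+\int_{t_0}^{t_1}r_L(t,\xi)\,d\theta,\qquad x\in\mathcal B. \tag{1.1}$$

Here $\xi\,d\theta$ is the singular part of $dx$, and $r_L(t,\cdot)$ is the recession function of $L(t,x,\cdot)$. It is also the support function of the dual state constraint $P(t)$. Under regularity assumptions he characterized the minimizers by an extended Hamiltonian condition, and Pennanen and Perkkiö [2] later relaxed the continuity assumptions. That condition is a two-point boundary problem, so it cannot be used by a controller who learns the data as time passes.

We treat such a controller for Lagrangians of the form

$$L(t,x,v)=g(t,x)+r\big(t,\,v-A(t)x-b(t)\big),\qquad r(t,z)=\max_{p\in P(t)}p\cdot z. \tag{1.2}$$

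The following assumptions are in force throughout.

$(S_1)$ $g$ is a nonnegative, proper, convex, Lebesgue-normal integrand. The value $+\infty$ is allowed.

$(S_2)$ $P(t)$ is compact, convex and symmetric about $0$, has nonempty interior, and depends continuously on $t$.

$(S_3)$ The matrix function $A$ and the vector function $b$ are summable.

Then $r_L=r$, and $P(t)$ is the dual state constraint of [1]. Condition $(S_2)$ makes $r(t,\cdot)$ a norm, so the controller can act in every direction. The state constraint $X(t)=\operatorname{dom}g(t,\cdot)$ need not be continuous or have interior points.

Given $x_0$ and a nonnegative closed proper convex function $\ell$, the problem is

$$\text{minimize } J_L(x)+\ell(x(t_1))\quad\text{over } x\in\mathcal B \text{ with } x(t_0)=x_0. \tag{1.3}$$

When $\ell$ is the indicator of a point, this is the fixed endpoint problem of [1]. We call the problem *feasible* if its infimum is finite.

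A *rule* assigns an arc starting at $x_0$ to each feasible problem in some class. It is *nonanticipative* if, whenever two problems have the same $x_0$ and the same $A,b,P,g$ on $[t_0,t]$, their arcs agree on $[t_0,t)$. In particular, $\ell$ is disclosed only at time $t_1$. The rule has *ratio* $\rho$ if its arc always costs at most $\rho$ times the infimum in (1.3).

Let $\Phi(t,s)$ be the transition matrix of $\dot x=A(t)x$, and put

$$\kappa=\sup\left\{\frac{r(t,\Phi(t,s)z)}{r(s,z)}\ \Big|\ t_0\le s\le t\le t_1,\ z\ne0\right\}. \tag{1.4}$$

This is the largest factor by which postponing an impulse can raise its price. Equivalently, it is the least number such that $\Phi(t,s)^{T}P(t)\subset\kappa P(s)$ whenever $s\le t$.

The case where $A=0$, $b=0$ and $P$ is constant is known as chasing convex bodies or functions. It goes back to Friedman and Linial [3]. Bubeck, Lee, Li and Sellke [4] first obtained a finite ratio in every dimension. Argue, Gupta, Guruganesh and Tang [5] obtained $O(n)$, and Sellke [6] obtained $n+1$ for functions in any fixed norm. Christianson [7] has shown that the order $n$ is necessary for every norm.

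Other work allows dynamics or changing geometry in more special settings. The ratios for linear control systems in [8], [9] rely on strong convexity of the costs. Geometry revealed over time occurs in layered graph traversal [10], [11], [12], where the constraint sets are finite.

To our knowledge, no ratio independent of the horizon has been established for (1.2) when $A$ and $P$ are themselves revealed in time. We prove one in §5, after constructing the change of coordinates in §§2–3 and adapting Sellke's argument in §4. The quadratic lower bound is in §6.

## 2. Extension of Quadratic Forms.

Let $N$ be a norm on $R^n$ with dual norm $N^*$. For a positive semidefinite quadratic form $Q$ on a subspace $W$, define

$$\tau(Q)=\inf\Big\{\sum_k N^*(p_k)^2\ \Big|\ Q(x)\le\sum_k(p_k\cdot x)^2\ \text{ for all }x\in W\Big\}, \tag{2.1}$$

the sums being finite. This is the square of a 2-summing norm. The function $\tau$ is finite, monotone, convex, positively homogeneous and continuous. It increases when $N$ decreases, and

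$$Q\le\tau(Q)N^2\quad\text{on }W. \tag{2.2}$$

Let $W\subset W'$ be subspaces with $\dim W'-\dim W=k\geq 1$, and let $Q_0$ be positive definite on $W$. Among the positive definite forms on $W'$ that agree with $Q_0$ on $W$, maximize

$$F(Q)=\log\det Q-\tau(Q), \tag{2.3}$$

with the determinant taken in any fixed basis. The upper level sets are compact by (2.2), and $F$ is strictly concave. Hence there is a unique maximizer, which we call the *optimal extension* of $Q_0$ for $N$.

For $W=\{0\}$ this is a version of the ellipsoid construction of Lewis [13]. The point of the relative version is that the losses in successive extensions add instead of multiplying.

**Proposition 1.** *The optimal extension $Q$ has the following properties.*

(a) $\tau(Q)\le\tau(Q_0)+k$.

(b) *$N^2\le Q$ on the $Q$-orthogonal complement $E$ of $W$ in $W'$.*

(c) *If $Q'$ is another positive definite extension, and its least eigenvalue $\lambda$ relative to $Q$ is at most $1$, then $F(Q')\le F(Q)-\frac12(1-\lambda)^2$.*

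*Proof.* Let $Q'$ be any positive semidefinite extension of $Q_0$. Moving from $Q$ toward $Q'$ and using the convexity of $\tau$, we get

$$\operatorname{tr}\big(Q^{-1}(Q'-Q)\big)\le\tau(Q')-\tau(Q). \tag{2.4}$$

For (a), let $q(x)=\sum(p_k\cdot x)^2$ majorize $Q_0$ on $W$. Since $q$ is positive definite on $W$, there is a $q$-orthogonal projection $\Pi:W'\to W$. The form $Q'=Q_0\circ\Pi$ extends $Q_0$, and $Q'\le q\circ\Pi\le q$. Also $\operatorname{tr}(Q^{-1}Q')\ge\dim W$. Thus (2.4) gives $\tau(Q)\le k+\sum N^*(p_k)^2$. Taking the infimum proves (a).

For (b), let $\Pi$ now be the $Q$-orthogonal projection onto $W$, and let $N^*(p)\le1$. For small $\eta>0$, the form

$$Q'(x)=Q(x)+\eta\big[(p\cdot x)^2-(p\cdot\Pi x)^2\big]$$

is a positive definite extension with $\tau(Q')\le\tau(Q)+\eta$. The left side of (2.4) equals $\eta\sum(p\cdot e)^2$, where $e$ runs through a $Q$-orthonormal basis of $E$. Therefore $(p\cdot x)^2\le Q(x)$ on $E$. Maximizing over $p$ proves (b).

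For (c), let $\lambda_i$ be the eigenvalues of $Q'$ relative to $Q$. By (2.4),

$$F(Q)-F(Q')\ge\sum_i(\lambda_i-1-\log\lambda_i).$$

Every term is nonnegative, and $\lambda-1-\log\lambda\ge\frac12(1-\lambda)^2$ on $(0,1]$. ∎

Write $\bar Q(x)=\min_{w\in W}Q(x+w)$ and $\bar N(x)=\min_{w\in W}N(x+w)$ for the induced form and norm on $W'/W$. By (b) and (2.2), the optimal extension satisfies

$$\bar N^2\le\bar Q\le\tau(Q)\,\bar N^2. \tag{2.5}$$

In a basis adapted to $W$, one also has $\det Q=\det Q_0\det\bar Q$.

## 3. Coordinates of Bounded Variation.

The Euclidean norm is denoted by $|\cdot|$.

**Theorem 1.** *Let $N_0\ge N_1\ge N_2\ge\cdots$ be norms on $R^n$. There are $n\times n$ matrices $T_j$, with $T_j$ depending only on $N_0,\dots,N_j$, such that for every $j$ and every $y\in R^n$,*

$$N_j(y)\le|T_jy|\le\sqrt2\,n\,N_j(y), \tag{3.1}$$

$$\sum_{l>j}|(T_l-T_{l-1})y|\le c_nN_j(y),\qquad c_n=4\cdot10^6\,n^6\log^4(2n). \tag{3.2}$$

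The force of (3.2) is that it holds from every starting index $j$, relative to the norm at that index. The norms may shrink without limit and at very different rates in different directions.

*Proof.* The construction never looks ahead, so it suffices to prove the estimates for a finite sequence of norms. Put

$$D=\sqrt2\,n,\qquad \varepsilon=(2n)^{-11},\qquad \nu=450\,n^2\log^2(2n).$$

Since $\log 2n\le n$, we have

$$n\nu D\varepsilon\le\tfrac12. \tag{3.3}$$

*Step 1: the construction.* We maintain a positive definite form $Q$ on $R^n$, a matrix $T$ with $|Tx|^2=nQ(x)$, and a stack of *blocks* numbered $1,\dots,m$ from the bottom. Block $i$ carries a subspace $W_i$, where

$$\{0\}=W_0\subsetneq W_1\subsetneq\cdots\subsetneq W_m=R^n.$$

It also carries a reference form $q_i$ on $R^n/W_{i-1}$, which is fixed when the block is created.

To *complete* a stack whose last subspace $W$ is not $R^n$, append a block with subspace $R^n$. Take $Q$ to be the optimal extension of $Q|_W$ for the current norm, and take $\bar Q$ as the new reference form. At index $0$ we complete the empty stack.

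At index $j$, let $\tau_j$ be the function (2.1) for $N_j$. Each block is subjected to two tests:

$$(A_i)\qquad \tau_j(Q|_{W_i})\le2\dim W_i,$$

$$(B_i)\qquad \min_{w\in W_{i-1}}N_j(x+w)^2\ge\varepsilon^2q_i(x)\quad\text{for all }x\in W_i.$$

As long as some test fails, take the lowest block $i$ that fails one, and perform the following *event at block $i$*.

1. If $(B_i)$ fails, choose $v\in W_i$ with $q_i(v)=1$ and $N_j(v)<\varepsilon$. Replace $W_i$ by its subspace $q_i$-orthogonal to $v$, which still contains $W_{i-1}$. Such an event is called a *cut*.
2. Delete all blocks above $i$. If now $W_i=W_{i-1}$, delete block $i$ too. Otherwise replace $Q|_{W_i}$ by the optimal extension of $Q|_{W_{i-1}}$ for $N_j$.
3. Complete the stack if necessary. Choose the new $T$ to agree with the old one on $W_{i-1}$. This is possible because $Q$ has not changed there.

All choices are made by a fixed convention.

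By Proposition 1(a) and the minimality of $i$, every test of type $A$ is passed after an event. A newly created block passes its test of type $B$, because (2.5) gives

$$\bar N_j^2\le q\le 2n\,\bar N_j^2 \tag{3.4}$$

for its reference form $q$. Thus only $(B_i)$ can still fail, and each further event at this index lowers $\dim W_i$. The process therefore stops. Its final matrix is $T_j$.

Observe that an event at a lower block deletes block $i$. Hence $W_{i-1}$ and $Q|_{W_{i-1}}$ stay fixed for as long as block $i$ exists.

By a *stage* we mean the configuration just after an event, or at the end of the work for an index. Let $N_\sigma$ be the norm current at stage $\sigma$. On each of the $m\le n$ successive $Q$-orthogonal complements in the stack we have $N_\sigma^2\le Q$. This held when that part of $Q$ was computed, by Proposition 1(b), and the norms have only decreased since. The triangle and Cauchy–Schwarz inequalities then give $N_\sigma^2\le nQ$ on $R^n$. Also $Q\le2nN_\sigma^2$ by $(A_m)$ and (2.2).

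Thus (3.1) holds at every stage. In particular, the change $\Delta T$ made by any event after stage $\sigma$ satisfies

$$|\Delta T\,y|\le2DN_\sigma(y). \tag{3.5}$$

*Step 2: at most $\nu$ events occur at any one block.* Fix a block $i$ and a value $k$ of $\dim(W_i/W_{i-1})$. At most one cut starts from this dimension.

Consider the other events at this block while the dimension is $k$. At each of them $(B_i)$ holds and $(A_i)$ fails. Let $Q_1,Q_2,\dots$ be the forms they produce on $W_i$, and let $\tau^1\le\tau^2\le\cdots$ be the corresponding functions (2.1). Put

$$d_l=2\dim W_i-\tau^l(Q_l),\qquad R_l=d_l+\log\frac{\det\bar Q_l}{\det(\varepsilon^2q_i)},$$

with both determinants taken on $W_i/W_{i-1}$.

Proposition 1(a) and $(A_{i-1})$ give $k\le d_l\le2n$. From $(B_i)$, (2.5), (3.4) and the decrease of the norms, we get $\varepsilon^2q_i\le\bar Q_l\le2nq_i$. Hence

$$0\le R_l\le d_l+k\mu,\qquad \mu=\log(2n/\varepsilon^2)=23\log 2n. \tag{3.6}$$

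For $l\ge2$, let $\lambda$ be the least eigenvalue of $Q_l$ relative to $Q_{l-1}$. Then $\lambda\tau^l(Q_{l-1})\le\tau^l(Q_l)$. Since $(A_i)$ failed, $\tau^l(Q_{l-1})>2\dim W_i$. It follows that $\lambda\le1-d_l/2n$.

Up to a constant independent of $l$, the number $R_l$ equals $\log\det Q_l-\tau^l(Q_l)$. Apply Proposition 1(c) to the optimal extension $Q_{l-1}$, and use $\tau^l\ge\tau^{l-1}$. This yields

$$R_{l-1}-R_l\ge d_l^2/8n^2. \tag{3.7}$$

For $h=k,2k,4k,\dots$ not exceeding $2n$, consider the events with $h\le d_l<2h$. At the first of them, $R_l\le k\mu+2h$. By (3.6) and (3.7), there are at most $1+8n^2(k\mu+2h)/h^2$ of them. Summing over $h$ and adding the cut, we get at most

$$2n+1+\frac{8n^2}{k}\Big(\frac{4\mu}{3}+4\Big)\le\frac{13n^2\mu}{k}$$

events. Finally $\sum_{k\le n}1/k\le\frac32\log2n$, so the total over all $k$ is at most $\nu$.

*Step 3: the events following the creation of a block.* Let $c$ be the least number such that, for every stage $\sigma$ and every $y$, the sum of $|\Delta T\,y|$ over all events after $\sigma$ is at most $cN_\sigma(y)$. It is finite because there are only finitely many events. We must show that $c\le c_n$.

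Suppose a block with reference form $q$ has just been created at stage $\sigma$, on top of the subspace $W$. We claim that

$$\sum|\Delta T\,y|\le(4D\nu+D\varepsilon c)\,N_\sigma(y), \tag{3.8}$$

where the sum covers the events after $\sigma$ and before the first event at one of the blocks then below the new block. If there is no such event, the sum covers all remaining events.

Let $v_1,v_2,\dots$ be the vectors used in the cuts of this block. They are $q$-orthonormal. Let $a_l$ be the $q$-inner product of $y$ with $v_l$, and put $y_h=y-\sum_{l\le h}a_lv_l$. By (3.4),

$$\sum_l|a_l|\le\sqrt{n\,q(y)}\le DN_\sigma(y).$$

After $h$ cuts, $y_h$ lies in the subspace of the block, or in $W$ if the cuts have exhausted the block. Its current norm is at most $(1+D\varepsilon)N_\sigma(y)\le2N_\sigma(y)$.

For an event in (3.8) preceded by exactly $h$ of these cuts, write

$$\Delta T\,y=\Delta T\,y_h+\sum_{l\le h}a_l\,\Delta T\,v_l.$$

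The first term vanishes unless the event is at the block in question. By Step 2 and (3.5), these terms contribute at most $4D\nu N_\sigma(y)$ in all.

At the stage following the $l$-th cut, $v_l$ has norm less than $\varepsilon$. By the definition of $c$, all later terms $|\Delta T\,v_l|$ therefore sum to at most $c\varepsilon$. This proves (3.8).

*Step 4: conclusion.* Fix any stage $\sigma$, and call the blocks then present *old*. At most $n\nu$ later events occur at old blocks, and the first event after $\sigma$, if any, is one of them.

After an event at an old block there are two possibilities. Either the stack consists of old blocks only, or one new block has just been placed on top of the surviving old ones. In the first case the next event is again at an old block. In the second, (3.8) covers all events before the next one at an old block. With (3.5), we obtain

$$c\le n\nu\,(2D+4D\nu+D\varepsilon c).$$

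By (3.3), $c\le12nD\nu^2\le c_n$. This gives (3.2). ∎

*Remark.* A simpler plan would be to choose nonincreasing forms $Q_j$ with $N_j^2\le Q_j\le K^2N_j^2$. Constructions of this kind are given in [14], with $K$ depending on an aspect ratio. No fixed $K$ can be achieved nonanticipatively, even for $n=2$.

To see this, let $N_j$ be the support function of the parallelogram $\{\alpha a_j+\beta b_j\mid |\alpha|,|\beta|\le1\}$, where

$$a_{j+1}=(1-\eta)(a_j\pm b_j),\qquad b_{j+1}=\eta b_j.$$

These parallelograms decrease. Once $Q_j$ is chosen, the parallelogram law provides a sign for which the dual forms satisfy

$$Q_{j+1}^{-1}(a_{j+1})\ge(1-\eta)^2\big(Q_j^{-1}(a_j)+K^{-2}\big).$$

For small $\eta>0$, this eventually contradicts $Q_j^{-1}(a_j)\le1$.

## 4. The Euclidean Problem.

The construction in this section is Sellke's functional Steiner point [6]. We give a proof because we need measurable, extended-real-valued costs together with costs at isolated times. Functions of bounded variation are here defined at every point, and $\operatorname{Var}$ denotes their pointwise Euclidean variation.

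Let $f$ satisfy $(S_1)$. For $t\in(t_0,t_1]$, let $h_t$ be a nonnegative closed proper convex function, with $h_t\equiv0$ for all but finitely many $t$. For $z$ of bounded variation with $z(t_0)=0$, put

$$I_t(z)=2\operatorname{Var}(z;[t_0,t])+\int_{t_0}^tf(s,z(s))\,ds+\sum_{s\le t}h_s(z(s)). \tag{4.1}$$

**Proposition 2.** *Suppose $I^*=\inf I_{t_1}$ is finite. Then there is a function $z^*$ with $z^*(t_0)=0$, whose value at $t$ depends only on the data on $[t_0,t]$, such that*

$$\operatorname{Var}z^*\le nI^*,\qquad \int_{t_0}^{t_1}f(s,z^*(s))\,ds+\sum_sh_s(z^*(s))\le I^*. \tag{4.2}$$

*Proof.* For $|p|\le2$, let

$$U_t(p)=\inf_z\{I_t(z)-p\cdot z(t)\}.$$

This is finite, concave in $p$ and nondecreasing in $t$, with $U_{t_0}=0$ and $U_{t_1}(0)=I^*$. In particular, $U_t$ is Lipschitz on the unit ball.

Let $E_B$ and $E_S$ denote averages over the unit ball and the unit sphere. Define

$$z^*(t)=-E_B\nabla U_t=-n\,E_S[U_t(p)\,p].$$

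The two expressions agree by the divergence theorem. For $s<t$, the second gives $|z^*(t)-z^*(s)|\le nE_S(U_t-U_s)$. Since $E_SU_{t_1}\le I^*$ by concavity, the first inequality in (4.2) follows.

Now let $f^\lambda(s,y)=\inf_w\{f(s,w)+\lambda|y-w|\}$. This is convex and $\lambda$-Lipschitz in $y$, and it increases to $f$ as $\lambda\to\infty$. Given $s<t$ with $\lambda(t-s)\le1$, define the lower semicontinuous convex function

$$G(y)=\int_s^tf^\lambda(u,y)\,du+h_t(y).$$

For $|p|\le1$ and any $z$,

$$I_t(z)-p\cdot z(t)\ \ge\ U_s(p)+\operatorname{Var}(z;[s,t])+\int_s^tf^\lambda(u,z(u))\,du+h_t(z(t))\ \ge\ U_s(p)+G(z(t)).$$

Along a minimizing sequence for $U_t(p)$, the points $-z(t)$ are bounded, and their cluster points are supergradients of $U_t$ at $p$. Hence

$$G(-\nabla U_t(p))\le U_t(p)-U_s(p)$$

wherever the gradient exists. By Jensen's inequality, $G(z^*(t))\le E_B(U_t-U_s)$.

Sum this over a fine partition containing all times at which $h_t\not\equiv0$. If $u'$ denotes the first partition point at or after $u$, we obtain

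$$\int_{t_0}^{t_1}f^\lambda(u,z^*(u'))\,du+\sum_sh_s(z^*(s))\le E_BU_{t_1}\le I^*.$$

The function $z^*$ is continuous outside a countable set. Let the mesh tend to zero and apply Fatou's lemma, and then let $\lambda\to\infty$. This proves the second inequality. ∎

## 5. Nonanticipative Arcs and Stability.

**Theorem 2.** (a) *There is one nonanticipative rule, defined for all feasible problems (1.3) satisfying $(S_1)$, $(S_2)$ and $(S_3)$, whose arc $x^*$ always satisfies*

$$J_L(x^*)+\ell(x^*(t_1))\le C_n\,\kappa\,\inf_{x(t_0)=x_0}\{J_L(x)+\ell(x(t_1))\}, \tag{5.1}$$

*where*

$$C_n=(n+1)(6c_n+4\sqrt2\,n)=O(n^7\log^42n).$$

*The rule needs no advance knowledge of $\kappa$ or of $t_1$.*

(b) *Fix any $A$ and $P$ satisfying $(S_2)$ and $(S_3)$, and let $b=0$, $x_0=0$, $\ell=0$. Every nonanticipative rule for the resulting class of problems has ratio at least $\kappa$.*

*Proof.* Let $\bar x$ solve $\dot x=Ax+b$ with $\bar x(t_0)=x_0$. The substitution $x=\bar x+\Phi(t,t_0)y$ is nonanticipative, and it gives

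$$dx-(Ax+b)\,dt=\Phi(t,t_0)\,dy.$$

It preserves the assumptions and the value of $\kappa$. We may therefore suppose that $A=0$, $b=0$ and $x_0=0$. Then

$$J_L(x)=\int g(t,x)\,dt+\int r(t,dx),$$

where $\int r(t,dx)$ means $\int r(t,\xi)\,d\theta$ for any representation $dx=\xi\,d\theta$.

*The coordinates.* Let $N^t$ be the support function of $\bigcap_{s\le t}P(s)$. These are nonincreasing norms, and

$$N^t\le r(t,\cdot)\le\kappa N^t. \tag{5.2}$$

By $(S_2)$, for each $\eta>0$ we have $P(s)\supset(1-\eta)P(t)$ whenever $|s-t|$ is small enough. Hence $N^t$ is uniformly continuous in $t$, in the sense of ratios of norms.

Put $s_0=t_0$. Let $s_j$ be the first time after $s_{j-1}$ at which $N^t(z)=\frac12N^{s_{j-1}}(z)$ for some $z\ne0$. Only finitely many such times $s_0,\dots,s_m$ precede $t_1$. Put $s_{m+1}=t_1$ and $N_j=N^{s_j}$. Then

$$N^t\le N_j\le2N^t\qquad\text{for } s_j\le t\le s_{j+1}. \tag{5.3}$$

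Take the matrices $T_j$ from Theorem 1. Set $T(t_0)=T_0$ and $T(t)=T_j$ on $(s_j,s_{j+1}]$.

Apply Proposition 2 to the data

$$f(t,z)=g(t,T(t)^{-1}z),\qquad h_{t_1}(z)=\ell(T_m^{-1}z),$$

$$h_{s_j}(z)=|T_jT_{j-1}^{-1}z-z|\qquad(1\le j\le m),$$

with all other $h_t$ equal to zero. The rule is

$$x^*(t)=T(t)^{-1}z^*(t).$$

Every step uses only the data up to the current time. It remains to compare $I^*$ with the two sides of (5.1).

*The bound for $I^*$.* Let $x$ be any arc of finite cost with $x(t_0)=0$. Represent it by a function that is left continuous on $(t_0,t_1)$, and put $z=Tx$. Since $x(s_j)=dx([t_0,s_j))$, we get from (3.2), (5.2) and (5.3) that

$$\sum_{j=1}^mh_{s_j}(z(s_j))\le\int\sum_{j:\,s_j>s}|(T_j-T_{j-1})\xi(s)|\,d\theta(s)\le2c_n\int r(s,dx).$$

The variation of $z$ is at most this sum plus the variations of $T_jx$ over the intervals $[s_j,s_{j+1}]$. By (3.1), (5.2) and (5.3), the latter total at most $2\sqrt2\,n\int r(s,dx)$. Consequently

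$$I^*\le I_{t_1}(z)\le(6c_n+4\sqrt2\,n)\,\big[J_L(x)+\ell(x(t_1))\big]. \tag{5.4}$$

In particular $I^*$ is finite, as Proposition 2 requires.

*The cost of $x^*$.* On $[s_j,s_{j+1}]$, the function $T_jx^*$ coincides with $z^*$ except possibly at $s_j$. There, for $j\ge1$, the two differ by a vector of length $h_{s_j}(z^*(s_j))$. Thus $x^*$ has bounded variation, and by (3.1) and (5.3),

$$\int N^t(dx^*)\le\sum_{j=0}^m\operatorname{Var}(T_jx^*;[s_j,s_{j+1}])\le\operatorname{Var}z^*+\sum_{j=1}^mh_{s_j}(z^*(s_j)).$$

Now (5.2), (4.2) and $\kappa\ge1$ give

$$J_L(x^*)+\ell(x^*(t_1))\le\kappa(n+1)I^*.$$

Together with (5.4), this proves (a).

For (b), fix $t_0\le s<t<t_1$ and $z\ne0$. Let $g_\pm$ vanish on $[t_0,t]$ and be the indicator of the point $\pm z$ afterward. Both problems have infimum at most $r(s,z)$, since one may jump at time $s$.

A nonanticipative rule has the same left limit $w$ at $t$ in the two problems. To have finite cost, it must jump from $w$ to $\pm z$ at time $t$. One of these jumps costs at least

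$$\tfrac12\big[r(t,z-w)+r(t,-z-w)\big]\ge r(t,z).$$

Taking the supremum over $s,t,z$ and using the continuity of $r$ proves (b). ∎

**Corollary 1.** *Let $A$ and $P$ be given on $[t_0,\infty)$ and satisfy $(S_2)$ and $(S_3)$ on bounded intervals. Nonanticipative rules for the problems (1.3), with ratio bounded independently of $t_1$, exist if and only if $\kappa$ stays bounded as $t_1\to\infty$. For constant $P$, this means exactly that $\dot x=A(t)x$ is uniformly stable. In every case, advance knowledge of $A$ and $P$ improves the ratio by at most the factor $C_n$.*

*Proof.* Combine the two parts of Theorem 2. For constant $P$, the number $\kappa$ is the supremum of an operator norm of $\Phi(t,s)$ over $s\le t$. ∎

The separated form (1.2) can be replaced by a growth condition.

**Corollary 2.** *Let $L$ be any proper convex Lebesgue-normal Lagrangian whose closed dual state constraint satisfies $(S_2)$. Let $A$ and $b$ satisfy $(S_3)$ and be revealed together with $L$. Suppose that for some $\lambda>0$,*

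$$r_L(t,z)\le\lambda\,L(t,x,A(t)x+b(t)+z)\qquad\text{for all }t,x,z.$$

*Then (5.1) holds for a nonanticipative rule, with $C_n$ replaced by $(1+2\lambda)C_n$.*

*Proof.* Put $g(t,x)=L(t,x,A(t)x+b(t))$, and let $L'$ be the corresponding Lagrangian (1.2) with $r=r_L$. The recession inequality [15, §8] states that

$$L(t,x,v+z)\le L(t,x,v)+r_L(t,z).$$

With the hypothesis, it shows that $g$ satisfies $(S_1)$ and that $L\le L'\le(1+2\lambda)L$. The singular terms in $J_L$ and $J_{L'}$ are the same. Apply Theorem 2(a) to $L'$. ∎

## 6. Dependence on the Dimension.

For a fixed norm and no dynamics, the best ratio has order $n$ [6], [7]. Dynamics can raise this order, even when they are known and $\kappa=1$.

The recursion below adapts the lower bounds of Ramesh [10] and of Bubeck, Coester and Rabani [12] for layered graphs. The additional point is that their randomly growing geometry can be carried by one linear system fixed in advance.

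**Theorem 3.** *Let $r(t,z)=\|z\|_1$. For each $n$ there are an interval and a piecewise constant matrix function $A$ with $\kappa=1$ for which every nonanticipative rule has ratio at least $n^2/2500$. This holds with $b=0$, $x_0=0$ and $\ell=0$, and with only the state constraints unknown.*

*Proof.* We first consider a discrete game. A *merge* is a matrix that sends one coordinate vector to another and fixes the rest.

A *program* in $R^d$ consists of fixed matrices $M_1,\dots,M_k$, each a merge or the identity, and random compact convex sets

$$K_0=\{0\},\ K_1,\ \dots,\ K_k=\{e\}.$$

Here $e$ is a fixed coordinate vector, and there are finitely many outcomes. The cost of a sequence $x_i$ is $\sum\|x_i-M_ix_{i-1}\|_1$. We require that every outcome admit a sequence $x_i\in K_i$ of cost at most $1$.

A *response* consists of masses $m_i\ge0$ and points $x_i\in m_iK_i$, with $(m_i,x_i)$ depending only on $K_0,\dots,K_i$. Put $V=\sum|m_i-m_{i-1}|$. The program has *difficulty* $C$ if every response satisfies

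$$E[\,\text{cost}+2CV\,]\ge Cm_0. \tag{6.1}$$

In $R^1$, the one-step program has difficulty $1$. We show that a program of difficulty $C\ge1$ in $R^d$ yields one of difficulty $C+\sqrt C/12$ in $R^{d+2}$.

*The new program.* Call the two new coordinate vectors $e_a$ and $e_b$. Suppose the current set is the segment joining $\alpha e_a$ and $\beta e_b$. We call $\alpha$ and $\beta$ the lengths of its two arms.

To *extend the first arm by $\delta\geq 0$*, run an independent copy of the old program in the old coordinates, using the sets

$$\operatorname{co}\big((\alpha e_a+\delta K_i)\cup\{\beta e_b\}\big).$$

Then merge $e$ into $e_a$ and impose the segment with arms $\alpha+\delta$ and $\beta$. The second arm is extended in the same way. A *pair* $(\delta',\delta'')$ extends the first arm by $\delta'$ and then the second by $\delta''$. Its matrices do not depend on $\delta'$ or $\delta''$.

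Begin by imposing the segment with both arms of length $2C$. For $j=0,\dots,J-1$, put $\delta_j=(1+\frac1{2C})^j$ and perform two pairs. The first is $(\delta_j,\delta_j)$. The second is $(\delta_j,0)$ or $(0,\delta_j)$, according to a fair coin. Throughout round $j$, both arms have length at least

$$2C+\sum_{i<j}\delta_i=2C\delta_j. \tag{6.2}$$

Let $S=\sum\delta_j$, and let $Z=\sum\pm\delta_j$ with signs given by the coins. The shorter arm ends with length $\lambda=2C+\frac32S-\frac12|Z|$.

Merge $e_b$ into $e_a$ and impose the set $\{\lambda e_a\}$. Run the old program once more, with the sets $\lambda e_a+\frac12|Z|K_i$. Finally merge $e$ into $e_a$ and impose the point $(2C+\frac32S)e_a$.

Following the arm that ends up shorter costs at most $2C+\frac32S$. After all sets are divided by this number, we therefore have a program. We estimate its difficulty before making the division.

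*The cost of a response.* During an extension of the first arm, a response has the form

$$u\alpha e_a+v\beta e_b+x',\qquad u,v\ge0,\quad u+v=m,\quad x'\in u\delta K_i.$$

Each step costs $\alpha|\Delta u|+\beta|\Delta v|$ plus the cost of $x'$. The closing merge costs at least $\alpha|\Delta u|+\beta|\Delta v|$.

Consider a pair $(\delta',\delta'')$ in round $j$, entered with masses $u_0$ and $v_0$. Condition on the past and on $(\delta',\delta'')$. By (6.1) and (6.2), the first extension has expected cost at least $C\delta'u_0+\beta\,E\sum|\Delta v|$. The second has expected cost at least $C\delta''Ev_1$, where $v_1\ge v_0-\sum|\Delta v|$ is the mass on the second arm when that extension begins. Since $\beta\ge C\delta''$, the expected cost of the pair is at least

$$C(\delta'u_0+\delta''v_0).$$

The masses entering a random pair do not depend on its coin. The two pairs of round $j$ therefore contribute, respectively, $C\delta_j$ and $\frac12C\delta_j$ times the total mass with which they are entered. By (6.1), the final run contributes at least the expectation of $\frac12|Z|(Cm-2CV)$, where $m$ is the mass at its start.

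All these masses are at least $m_0-V$, and $|Z|\le S$. Hence

$$E[\text{cost}]\ge\tfrac12C\,(3S+E|Z|)\,m_0-3CS\,EV.$$

After the division, this gives

$$E[\,\text{cost}+2CV\,]\ge C\,\frac{3S+E|Z|}{3S+4C}\,m_0. \tag{6.3}$$

Since $EZ^4\le3(EZ^2)^2$, Hölder's inequality gives $E|Z|\ge(EZ^2/3)^{1/2}$. As $J\to\infty$, we have $S\to\infty$ and

$$\frac{EZ^2}{S^2}\to\frac1{4C+1}\ge\frac1{5C}.$$

Because $3\sqrt{15}<12$, the coefficient of $m_0$ in (6.3) exceeds $C+\sqrt C/12$ for large $J$. This completes the induction step.

Each step increases $\sqrt C$ by at least $1/25$. After $\lfloor(n-1)/2\rfloor$ steps, we have a program in $R^n$ of difficulty strictly greater than $n^2/2500$.

*Passage to continuous time.* Take the interval $[0,2k]$. On $[2i-2,2i-1)$, let $A=\gamma(M_i-I)$ with $\gamma>0$. On $(2i-1,2i)$, impose the state constraint $K_i$. Let $A$ and $g$ vanish where they have not been specified.

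All transition matrices are column stochastic, so $\kappa=1$. Since $M_i^2=M_i$, the transition matrix over $[2i-2,2i]$ is

$$\Phi_i=M_i+e^{-\gamma}(I-M_i).$$

For any nonanticipative rule of finite ratio, the left limits $x_i=x(2i-)$ form a response with $m_i\equiv1$. The cost of its arc is at least $\sum\|x_i-\Phi_ix_{i-1}\|_1$.

The sets $K_i$ are uniformly bounded, so replacing $\Phi_i$ by $M_i$ changes this sum by $O(e^{-\gamma})$, uniformly over all rules. Likewise, the infimum in each problem is at most $1+O(e^{-\gamma})$, as one sees by jumping at the times $2i-1$ along a sequence of cost at most $1$. For large $\gamma$, (6.1) now gives the assertion. ∎

The worst ratio for problems with $\kappa=1$ thus lies between the orders $n^2$ and $n^7\log^4 2n$. We have not determined its exact order, and we make no claim about the cost of computing the rule.

## References

1. R. T. Rockafellar, Dual problems of Lagrange for arcs of bounded variation, in *Calculus of Variations and Control Theory*, Academic Press, 1976, 155–192.
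2. T. Pennanen and A.-P. Perkkiö, Duality in convex problems of Bolza over functions of bounded variation, SIAM J. Control Optim. 52 (2014); arXiv:1309.2121.
3. J. Friedman and N. Linial, On convex body chasing, Discrete Comput. Geom. 9 (1993), 293–321.
4. S. Bubeck, Y. T. Lee, Y. Li and M. Sellke, Competitively chasing convex bodies, Proc. STOC 2019; arXiv:1811.00887.
5. C. J. Argue, A. Gupta, G. Guruganesh and Z. Tang, Chasing convex bodies with linear competitive ratio, Proc. SODA 2020; arXiv:1905.11877.
6. M. Sellke, Chasing convex bodies optimally, Proc. SODA 2020; arXiv:1905.11968.
7. N. Christianson, A linear lower bound for convex body chasing in every norm, arXiv:2610.32670, 2026.
8. G. Goel and A. Wierman, An online algorithm for smoothed regression and LQR control, Proc. AISTATS 2019.
9. G. Shi, Y. Lin, S.-J. Chung, Y. Yue and A. Wierman, Online optimization with memory and competitive control, Proc. NeurIPS 2020.
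10. H. Ramesh, On traversing layered graphs on-line, J. Algorithms 18 (1995), 480–512.
11. S. Bubeck, C. Coester and Y. Rabani, Shortest paths without a map, but with an entropic regularizer, Proc. FOCS 2022.
12. S. Bubeck, C. Coester and Y. Rabani, The randomized $k$-server conjecture is false!, Proc. STOC 2023.
13. D. R. Lewis, Ellipsoids defined by Banach ideal norms, Mathematika 26 (1979), 18–29.
14. Y. Makarychev, N. S. Manoj and M. Ovsiankin, Streaming algorithms for ellipsoidal approximation of convex polytopes, Proc. COLT 2022; arXiv:2206.07250.
15. R. T. Rockafellar, *Convex Analysis*, Princeton Univ. Press, 1970.
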